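\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\air}{\mathtt{AIR}}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\reg}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the\\ Algorithmic Information Ratio Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Zeevi bound the frequentist regret of any sequential learning algorithm by a sum of Algorithmic Information Ratios (AIR), each evaluated at a maximizing belief. Their proof constructs a Nash equilibrium on a space of functions, and later proofs differentiate AIR with respect to the belief. We give a proof that needs neither step. We mix the true environment into the maximizing belief, apply the nonnegativity of the KL divergence once, and remove the mixture by Fatou's lemma. No concavity, differentiability or dominating measure is used. One further inequality gives the bound for approximate maximizers. The argument also covers observations to which the belief assigns probability zero, where the original update is undefined.
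\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}
A Bayesian agent can pay for its regret with information. If every round of large regret reveals something about the best decision, then the total regret is controlled by the entropy of that decision \citep{russo2016information}. This accounting presumes that the environment is drawn from the agent's prior.

\citet{xu2023bayesian} showed how to keep the accounting and drop the prior. In each round one invents a belief by maximizing the Algorithmic Information Ratio (AIR), and passes its posterior on to the next round. Their main theorem says that the regret of any algorithm, in any adversarial environment, is at most $\log|\Pi|/\eta$ plus the expected sum of the maximized values. Here $\Pi$ is the decision space and $\eta$ is a learning rate.

The difficulty lies within a single round. The posterior is computed under an invented belief, yet it must perform well under the true environment. Existing proofs connect the two through a minimax theorem or through the gradient of AIR. This paper is about the following question:

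\medskip
{\it Does the regret bound follow directly from the fact that no other belief has a larger AIR?}

\subsection{Contributions}

\paragraph{A short proof of the generic regret bound.}
We prove Theorem~3.1 of \citet{xu2023bayesian} with the same constant, for every algorithm and every choice of maximizers. The proof is contained in Sections~\ref{sec:sum} and~\ref{sec:mix}. Apart from the usual telescoping sum, it consists of the one-line inequality \eqref{eq:mix} and Fatou's lemma. Positivity and integrability of the quantities that telescope come out of the argument and are not assumed.

\paragraph{Approximate maximizers and concrete algorithms.}
Pairing \eqref{eq:mix} with a bound in the opposite direction proves their Theorem~3.4 without Danskin's theorem. We also deduce information ratio bounds for their two generic algorithms, with a slightly better constant for posterior sampling.

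\paragraph{Observations of probability zero.}
A maximizing belief may rule out the observation that actually occurs. Bayes' rule then leaves the update unspecified, and we show that the regret bound is false for one natural way of filling it in. Our proof identifies a valid choice on general observation spaces. For countable observation spaces we also give a valid choice that depends only on what the agent knows.

\subsection{Related literature}
AIR builds on the information ratio \citep{russo2016information}, exploration by optimization \citep{lattimore2021mirror}, and the decision-estimation coefficient \citep{foster2021statistical,foster2022complexity}. The proof of \citet{xu2023bayesian} makes the spaces of beliefs and of update rules compact, applies Sion's theorem, and identifies the minimax rule with the posterior through strong convexity. We keep their telescoping sum and their auxiliary function $B$, and replace the rest. \citet{liu2025decision} extend the minimax approach to hybrid environments.

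The simplest earlier proofs that we know use gradients. \citet[Section~4]{liu2025improved} write the first-order optimality condition in terms of the Bregman divergence of the information term, viewed as a convex function of the belief. To recover the theorem one must differentiate that term and evaluate its Bregman divergence. Their framework also handles other divergences, which we do not consider. \citet[Section~3.2]{xu2026bellman} computes the gradient of AIR, assuming that the observation laws are dominated and that the derivatives and log ratios exist and are integrable. Our key lemma has the content of a first-order condition, but its proof does not have to find a derivative or show that one exists. This matters even in finite problems, since a maximizer can lie at a boundary point of the simplex where the gradient formula is undefined (Appendix~\ref{app:example}).

The mixing device is classical, and we do not claim it. It belongs to the theory of maximum entropy and robust Bayes acts \citep{topsoe1979information,grunwald2004game}, and it appears in the proof of the saddle point property of channel capacity \citep[Chapter~5]{polyanskiy2025information}. The closest statement to our key lemma is Theorem~1.B of \citet{farnia2016minimax}, which treats conditional entropy under a continuity assumption on Bayes rules. \citet{komaki2011bayesian} deals with observations of probability zero in minimax prediction, and Appendix~\ref{app:rule} borrows his restricted sets of priors. Our contribution is to show that this device gives the whole AIR theorem. None of these results is used as a black box.

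\section{Preliminaries and definition of AIR}

\subsection{Problem formulation}
Let $\Pi$ be a finite decision space, $\OC$ an observation space, and $\M$ a model class. We write $\Delta(\cdot)$ for the set of probability measures on a space. A model $M$ assigns to each decision $\pi$ a law $M(\pi)\in\Delta(\OC)$ and a mean reward $f_M(\pi)$. Both are measurable in $M$, and $|f_M(\pi)|\le C$ for some constant $C$.

In round $t$ an algorithm $\alg$ maps the past decisions and observations to $p_t\in\Delta(\Pi)$, and the environment picks $M_t\in\M$, possibly adaptively. The agent then sees $z_t=(\pi_t,o_t)$, where $\pi_t\sim p_t$ and $o_t\sim M_t(\pi_t)$. The regret is
\begin{equation}\label{eq:regret}
\reg_T=\max_{a\in\Pi}\ \E\Big[\sum_{t=1}^T \big(f_{M_t}(a)-f_{M_t}(\pi_t)\big)\Big].
\end{equation}
\citet{xu2023bayesian} take $\M$ to be compact. We need only that rewards are bounded and that the maximizers named in their theorem exist. As in their paper, all selections are understood to be measurable in the history.\footnote{The densities and posteriors below have jointly measurable versions whenever the $\sigma$-algebra of $\OC$ is countably generated. The one-round argument needs no such condition.}

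\subsection{Algorithmic Information Ratio}\label{sec:air}
A \emph{belief} is a measure $\nu\in\Delta(\M\times\Pi)$. Given $p\in\Delta(\Pi)$, let $\E_\nu$ denote expectation when $(M,\pi^*)\sim\nu$ and $\pi\sim p$ are independent and $o\sim M(\pi)$. Let $P_\nu$ be the law of $z=(\pi,o)$. A \emph{rule} is a measurable map $z\mapsto Q(\cdot|z)\in\Delta(\Pi)$. The \emph{posterior} $Q_\nu$ is the rule giving the conditional law of $\pi^*$ given $z$.

\begin{definition}[Algorithmic Information Ratio]
For $q\in\Delta(\Pi)$ and $\eta>0$,
\[
\air_{q,\eta}(p,\nu)=\E_\nu\Big[f_M(\pi^*)-f_M(\pi)-\frac1\eta\KL\big(Q_\nu(\cdot|z),q\big)\Big].
\]
\end{definition}

AIR is at most $2C$. It is finite if $q(\pi^*)>0$ holds $\nu$-almost surely, and is $-\infty$ otherwise.

The posterior is determined only $P_\nu$-almost everywhere, so we must say which version is meant when $z$ is generated by another belief $\mu$. Let $u,v\ge0$, with $u+v=1$, be the densities of $P_\nu$ and $P_\mu$ with respect to $P_\nu+P_\mu$. Put
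\begin{equation}\label{eq:version}
Q_{\nu,\mu}(\cdot|z)=
\begin{cases}
Q_\nu(\cdot|z)&\text{if }u(z)>0,\\
Q_\mu(\cdot|z)&\text{if }u(z)=0.
\end{cases}
\end{equation}
This is a version of $Q_\nu$, because $P_\nu(u=0)=0$. If $P_\mu\ll P_\nu$, it agrees $P_\mu$-almost surely with every other version.

\section{Algorithmic beliefs and regret bounds}

\subsection{The generic regret bound}\label{sec:main}
Fix an algorithm, an environment, a horizon $T$ and a learning rate $\eta>0$. Starting from the uniform distribution $q_1$ on $\Pi$, Algorithm~1 of \citet{xu2023bayesian} generates
\begin{equation}\label{eq:update}
\nu_t\in\operatorname*{arg\,max}_{\nu\in\Delta(\M\times\Pi)}\air_{q_t,\eta}(p_t,\nu),
\qquad
q_{t+1}=Q_{\nu_t}(\cdot|z_t).
\end{equation}

Let $a$ attain the maximum in \eqref{eq:regret}, and let $\delta_t$ be the point mass at $(M_t,a)$. Bayes' rule determines $q_{t+1}$ almost surely when
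\begin{equation}\label{eq:ac}
P_{\delta_t}\ll P_{\nu_t},
\end{equation}
a condition that does not depend on $a$. It holds, for example, for Gaussian rewards and for Bernoulli rewards with means in $(0,1)$. We do not assume it. Instead we read \eqref{eq:update} with the version $Q_{\nu_t,\delta_t}$, so that an observation ruled out by $\nu_t$ sends $q_{t+1}$ to the point mass at $a$. This is permissible because \eqref{eq:update} serves only to analyze a given algorithm, and it changes nothing when \eqref{eq:ac} holds. When \eqref{eq:ac} fails, the version cannot be left arbitrary (Appendix~\ref{app:example}).

\begin{theorem}[Generic regret bound; Theorem~3.1 of \citealp{xu2023bayesian}]\label{thm:main}
For every algorithm, every environment, all $T$ and $\eta>0$, and every choice of maximizers in \eqref{eq:update},
\[
\reg_T\le\frac{\log|\Pi|}{\eta}+\E\Big[\sum_{t=1}^T\air_{q_t,\eta}(p_t,\nu_t)\Big].
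\]
\end{theorem}

\subsection{Using approximate maximizers}
For a belief $\nu_t$ with finite AIR, define its first-order optimization error by
\[
e_t=\sup_{\mu}\ \lim_{\eps\downarrow0}
\frac{\air_{q_t,\eta}\big(p_t,(1-\eps)\nu_t+\eps\mu\big)-\air_{q_t,\eta}(p_t,\nu_t)}{\eps},
\]
where $\mu$ ranges over beliefs with finite AIR. We will see that the limit always exists. When AIR has a gradient at $\nu_t$, the limit is the inner product of that gradient with $\mu-\nu_t$.

\begin{theorem}[Arbitrary beliefs; Theorem~3.4 of \citealp{xu2023bayesian}]\label{thm:approx}
Replace the maximizers in \eqref{eq:update} by any beliefs $\nu_t$ with finite AIR. (Finiteness is automatic when $q_t$ has full support.) Then
\[
\reg_T\le\frac{\log|\Pi|}{\eta}+\E\Big[\sum_{t=1}^T\big(\air_{q_t,\eta}(p_t,\nu_t)+e_t\big)\Big].
\]
\end{theorem}

\section{Key intuition and proofs}
Move a little of the maximizing belief onto the true environment, and update with the posterior of this mixture. Its cost under the mixture is the AIR of the mixture, which is at most the maximum. Its cost under the old belief is at least the maximum, because no rule does better there than the old posterior. So its cost under the true environment is at most the maximum. We first reduce the theorem to one round and then make this precise.

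\subsection{From one round to the regret bound}\label{sec:sum}
Let $\Phi_t=\frac1\eta\log\frac1{q_t(a)}\ge0$, and let $\HH_t$ be the history up to and including the choice of $p_t$, $M_t$ and $\nu_t$. Section~\ref{sec:mix} shows that, whenever $\Phi_t<\infty$,
\begin{equation}\label{eq:round}
\E\big[f_{M_t}(a)-f_{M_t}(\pi_t)+\Phi_{t+1}-\Phi_t\,\big|\,\HH_t\big]\le\air_{q_t,\eta}(p_t,\nu_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rewards are bounded and AIR is bounded above. Hence \eqref{eq:round} shows by induction that every $\Phi_t$ is integrable, and that so is its right-hand side. Take expectations, sum over $t$, and use $\Phi_1=\log|\Pi|/\eta$ and $\Phi_{T+1}\ge0$.
\end{proof}

\subsection{One round: mixing in the true environment}\label{sec:mix}
Fix $p,q,\eta$ and write $A(\nu)=\air_{q,\eta}(p,\nu)$. For a belief $\nu$ with finite AIR, define the cost of a rule $Q$ by
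\[
B(\nu,Q)=\E_\nu\Big[f_M(\pi^*)-f_M(\pi)+\frac1\eta\log\frac{q(\pi^*)}{Q(\pi^*|z)}\Big].
\]
Since $Q\le1$, the integrand is bounded below by a constant that depends on neither $\nu$ nor $Q$. Thus $B$ takes values in $(-\infty,\infty]$ and is affine in $\nu$. Conditioning on $z$ gives
\begin{equation}\label{eq:gibbs}
B(\nu,Q)=A(\nu)+\frac1\eta\,\E_\nu\,\KL\big(Q_\nu(\cdot|z),Q(\cdot|z)\big)\ \ge\ A(\nu),
\end{equation}
with equality exactly when $Q$ is a version of $Q_\nu$.

\begin{lemma}[Cost of the posterior of a maximizer]\label{lem:key}
Let $\nu$ and $\mu$ have finite AIR, and put $\nu_\eps=(1-\eps)\nu+\eps\mu$. If $A(\nu_\eps)\le A(\nu)$ for all $\eps\in(0,1)$, then $B(\mu,Q_{\nu,\mu})\le A(\nu)$.
\end{lemma}

\begin{proof}
With $u,v$ as in \eqref{eq:version}, Bayes' rule gives the posterior of $\nu_\eps$ as
\[
Q_\eps=\frac{(1-\eps)\,u\,Q_\nu+\eps\,v\,Q_\mu}{(1-\eps)\,u+\eps\,v},
\]
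which tends pointwise to $Q_{\nu,\mu}$ as $\eps\downarrow0$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:mix}
A(\nu_\eps)=(1-\eps)B(\nu,Q_\eps)+\eps B(\mu,Q_\eps)\ \ge\ (1-\eps)A(\nu)+\eps B(\mu,Q_\eps).
\end{equation}
The left side is at most $A(\nu)$, so $B(\mu,Q_\eps)\le A(\nu)$ for every $\eps$. The claim follows from Fatou's lemma, which gives
\begin{equation}\label{eq:fatou}
B(\mu,Q_{\nu,\mu})\le\liminf_{\eps\downarrow0}B(\mu,Q_\eps).
\end{equation}
\end{proof}

In round $t$, take $\nu=\nu_t$ and $\mu=\delta_t$. If $q_t(a)>0$, then $\delta_t$ has finite AIR, and hence so does the maximizer $\nu_t$. By definition, $B(\delta_t,Q_{\nu_t,\delta_t})$ is the left side of \eqref{eq:round}. This proves \eqref{eq:round} and completes the proof of Theorem~\ref{thm:main}.

\subsection{Extension to arbitrary beliefs}
The same two displays give the identity in Lemma~5.3 of \citet{xu2023bayesian}.

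\begin{lemma}[Cost of an arbitrary posterior]\label{lem:identity}
For any $\nu$ and $\mu$ with finite AIR, the following limit exists in $(-\infty,\infty]$ and satisfies
\[
B(\mu,Q_{\nu,\mu})=A(\nu)+\lim_{\eps\downarrow0}\frac{A(\nu_\eps)-A(\nu)}{\eps}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gibbs}, $A(\nu_\eps)\le B(\nu_\eps,Q_{\nu,\mu})=(1-\eps)A(\nu)+\eps B(\mu,Q_{\nu,\mu})$. Neither \eqref{eq:mix} nor \eqref{eq:fatou} used maximality. Together with \eqref{eq:mix} we get
\[
B(\mu,Q_\eps)\ \le\ A(\nu)+\frac{A(\nu_\eps)-A(\nu)}{\eps}\ \le\ B(\mu,Q_{\nu,\mu}),
\]
and \eqref{eq:fatou} closes the gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $U_t=\air_{q_t,\eta}(p_t,\nu_t)+e_t$. Lemma~\ref{lem:identity}, applied to a point mass at $(M,b)$ with $q_t(b)\ge1/|\Pi|$, gives $U_t\ge-2C-\log|\Pi|/\eta$. So either the claimed bound is $+\infty$ or every $U_t$ is integrable. The same lemma with $\mu=\delta_t$ gives \eqref{eq:round} with $U_t$ on the right. Sum as in Section~\ref{sec:sum}.
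\end{proof}

\section{Application to posterior and minimax sampling}
The two generic algorithms of \citet{xu2023bayesian} use $q_t$ to choose $p_t$, so the agent must be able to carry out the update. In this section we therefore assume either that \eqref{eq:ac} holds almost surely in every round, or that $\OC$ is countable and the agent updates with the rule of Proposition~\ref{prop:rule}. In both cases \eqref{eq:round} holds for all $a\in\Pi$ at once. Hence the bound of Theorem~\ref{thm:main} applies, and every $q_t$ has full support almost surely.

For a belief $\nu$, let $\alpha$ be the law of $\pi^*$, and put
\[
R(p)=\E_\nu\big[f_M(\pi^*)-f_M(\pi)\big],\qquad I(p)=\E_\nu\,\KL\big(Q_\nu(\cdot|z),\alpha\big).
\]
The posterior averages to $\alpha$, so
\begin{equation}\label{eq:split}
\eta\,\air_{q,\eta}(p,\nu)=\eta R(p)-I(p)-\KL(\alpha,q).
\end{equation}

\subsection{Adaptive Posterior Sampling (APS)}
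APS plays $p_t=q_t$. Let $D^2_{\mathrm H}(x,y)=\sum_b(\sqrt{x(b)}-\sqrt{y(b)})^2$, and let $h(\pi)\in[0,2]$ be the expectation under $\nu$ of $D^2_{\mathrm H}(Q_\nu(\cdot|\pi,o),\alpha)$ when $\pi$ is played. The Hellinger information ratio of Thompson Sampling is the least $\Gamma$ such that $R(\alpha)^2\le\Gamma\langle\alpha,h\rangle$ for every belief. We assume that it is finite and that $|\Pi|\ge2$.

\begin{corollary}[Regret of APS]
If mean rewards lie in $[0,1]$, then for all $T$ and $\eta>0$,
\[
\reg_T\le\frac{\log|\Pi|}{\eta}+\frac{\eta(\Gamma+1)T}{2}.
\]
For the best $\eta$ the right side is $\sqrt{2(\Gamma+1)T\log|\Pi|}$.
\end{corollary}

The information ratio bound in Theorem~3.2 of \citet{xu2023bayesian} has $\Gamma+4$ in place of $\Gamma+1$ and requires $T\ge5\log|\Pi|$. Like them we change measure from $q$ to $\alpha$, but we do so in one step.

\begin{proof}
Let $g(\pi)=1-\E_{M\sim\nu}f_M(\pi)\in[0,1]$ and $w=h/2-\eta g$. Since $e^{h/2}\le1+h$ on $[0,2]$,
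\[
e^w\le e^{-\eta g}+h\le1-\eta g+\eta^2/2+h.
\]
Apply $\log x\le x-1$ at $x=qe^w/\alpha$ and average under $\alpha$. This gives
\[
\KL(\alpha,q)\ \ge\ \langle\alpha,w\rangle-\langle q,e^w-1\rangle
\ \ge\ \tfrac12\langle\alpha,h\rangle+\eta\langle q-\alpha,g\rangle-\langle q,h\rangle-\tfrac12\eta^2.
\]
We have $\langle q-\alpha,g\rangle=R(q)-R(\alpha)$, and $I(q)\ge\langle q,h\rangle$ because $\KL\ge D^2_{\mathrm H}$. By \eqref{eq:split} and the AM--GM inequality,
\[
\eta\,\air_{q,\eta}(q,\nu)\le\eta R(\alpha)-\tfrac12\langle\alpha,h\rangle+\tfrac12\eta^2\le\tfrac12\eta^2(\Gamma+1).
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Adaptive Minimax Sampling (AMS)}
AMS takes $(p_t,\nu_t)$ to be a saddle point of $\air_{q_t,\eta}$. Let $\Lambda=\sup_\nu\inf_pR(p)^2/I(p)$, with $0/0=0$, be the information ratio of Information-Directed Sampling. For completeness we record the information ratio bound in their Theorem~3.3.

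\begin{corollary}[Regret of AMS]
For all $T$ and $\eta>0$, we have $\reg_T\le\log|\Pi|/\eta+\eta\Lambda T/4$.
\end{corollary}

\begin{proof}
The belief $\nu_t$ is a maximizer, so Theorem~\ref{thm:main} applies. The distribution $p_t$ minimizes AIR against $\nu_t$, so by \eqref{eq:split} each summand is at most $\inf_p\,[R(p)-I(p)/\eta]\le\eta\Lambda/4$.
\end{proof}

\section{Conclusion and future directions}
The AIR regret bound rests on two facts: the cost of a fixed rule is affine in the belief, and the posterior minimizes that cost. Comparing a maximizer with its mixtures turns these facts into a guarantee under the true environment.

One question concerns implementation. When a maximizing belief rules out possible observations, the rule of Proposition~\ref{prop:rule} is obtained by compactness, and only for countable $\OC$. It would be useful to compute such a rule efficiently, and to know whether a measurable one exists for every undominated model class.

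\appendix
\section{Observations of probability zero}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:approx} do not depend on this appendix.

\subsection{The version of the posterior cannot be arbitrary}\label{app:example}
Let $\Pi=\{1,2\}$ and $\eta=1$. Take two models with mean reward vectors $(1,0)$ and $(1/2,0)$, and let the observation reveal the model. Suppose that the algorithm plays uniformly and that $q$ is uniform. Under a model $M$, the expected regrets against the two decisions form the vector $r_M=(c,-c)$, with $c=1/2$ for the first model and $c=1/4$ for the second. Hence
\[
A(\nu)=\sum_M\nu(M)\Big[\big\langle\nu(\cdot|M),r_M\big\rangle-\KL\big(\nu(\cdot|M),q\big)\Big].
\]
The largest value of the bracket is $\log\cosh c$, which is strictly increasing in $c>0$. So the maximizing belief is supported on the first model, and its AIR is $\log\cosh(1/2)\le1/8$.

Now let the environment always play the second model, so that every observation is ruled out. If we respond by keeping $q_{t+1}=q_t$, the regret bound would read $T/4\le\log2+T/8$. This is false for $T\ge6$. The underlying reason is that $B(\nu,Q)$ ignores the values of $Q$ on $P_\nu$-null sets, so its minimizer in $Q$ need not be unique.

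\subsection{A version that does not depend on the environment}\label{app:rule}

\begin{proposition}[One rule for all environments]\label{prop:rule}
Let $\OC$ be countable, let $q$ have full support, fix $p$ and $\eta$, and put $V=\sup_\nu A(\nu)$. There is a rule $Q$ such that $B(\delta_x,Q)\le V$ for the point mass $\delta_x$ at every $x\in\M\times\Pi$. This rule is a version of the posterior of every maximizing belief.
\end{proposition}

\begin{proof}
The space of rules $\Delta(\Pi)^{\Pi\times\OC}$ is compact and metrizable. The sets
\[
S_{x,n}=\{Q:B(\delta_x,Q)\le V+1/n\}
\]
are closed by Fatou's lemma. For the first claim it therefore suffices to show that any finitely many of them intersect.

Let $F\subseteq\M\times\Pi$ be finite, let $\lambda$ be uniform on $F$, and let $\gamma\in(0,1)$. On $\Delta(F)$ the information term in $A$ is a sum over $z$ of continuous functions. These are bounded by $|F|P_\lambda(z)\log(1/\min_bq(b))$, so the sum converges uniformly and $A$ is continuous. Let $\nu$ maximize $A$ over the compact convex set $(1-\gamma)\Delta(F)+\gamma\lambda$.

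For $x\in F$, the belief $\mu=(1-\gamma)\delta_x+\gamma\lambda$ lies in this set and satisfies $P_\mu\ll P_\nu$. Lemma~\ref{lem:key} gives
\[
(1-\gamma)B(\delta_x,Q_\nu)+\gamma B(\lambda,Q_\nu)\le A(\nu)\le V.
\]
By \eqref{eq:gibbs}, $B(\delta_x,Q_\nu)\le(V-\gamma A(\lambda))/(1-\gamma)$. Given $n$, a small enough $\gamma$ thus puts $Q_\nu$ in $S_{x,n}$ for all $x\in F$.

Finally, let $Q$ lie in every $S_{x,n}$ and let $\bar\nu$ be a maximizing belief. Averaging over $x\sim\bar\nu$ gives $B(\bar\nu,Q)\le V=A(\bar\nu)$. Equality then holds in \eqref{eq:gibbs}, so $Q$ is a version of $Q_{\bar\nu}$.
\end{proof}

For a given problem and learning rate, the rule depends only on $(p_t,q_t)$. The agent has countably many possible histories, so choosing it raises no question of measurability. With the update $q_{t+1}=Q(\cdot|z_t)$, the proposition is exactly \eqref{eq:round}, for every $a\in\Pi$.

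\end{document}
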